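# Slow Manifolds along the Whole Singular Region of a Three-Layer Perceptron

Claude

*Autonomous unpublished manuscript*

Duplicating a hidden unit of a perceptron turns a local minimum into an affine space of critical points, near which learning stagnates. The classical analysis of this plateau assumes that the aggregate weights relax faster than the differences between the copies. Tsutsui (2020) justified this for two copies near two special points. We determine when it is valid globally. For any number of copies, one eigenvalue inequality is necessary and sufficient for a uniform fast-slow reduction over the whole simplex of splittings. We also give the exact criterion for the entire unbounded region. For two copies and generic Hessian data, Tsutsui's two center manifolds can always be chosen as parts of one attracting invariant manifold along the whole critical line, but they are joined by a graph over the difference variables only if our inequality holds. We then derive the reduced equations, including the realizable case, and extend the reduction to deep networks with several outputs.

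## 1 Introduction

A three-layer perceptron with $d$ hidden units and one output computes

$$f_{(d)}(x;\theta)=\sum_{i=1}^d v_i\,\varphi(w_i\cdot x),\qquad \theta=(w_1,\dots,w_d,v_1,\dots,v_d),$$

where $x,w_i\in\mathbb R^N$ and $v_i\in\mathbb R$. A bias is included by fixing one entry of $x$ to be 1. Given a loss $\ell(x,y)$, put $L_{(d)}(\theta)=\mathbb E_x[\ell(x,f_{(d)}(x;\theta))]$. We study the averaged gradient descent

$$\dot\theta=-\nabla L_{(d)}(\theta).\tag{1.1}$$

To avoid counting derivatives, we assume that each $L_{(d)}$ is $C^\infty$ and may be differentiated under the expectation. This is the case for $\varphi=\tanh$ and the squared error, with a finite sample or with gaussian inputs and a square-integrable target.

Fukumizu and Amari (2000) showed that a local minimizer $(w^*,v^*)$ of $L_{(1)}$ produces a line of critical points of $L_{(2)}$,

$$\theta_\lambda=(w^*,w^*,\lambda v^*,(1-\lambda)v^*),\qquad\lambda\in\mathbb R .$$

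When a certain matrix $H$ is definite, the points $\theta_0,\theta_1$ divide this line into attractive and repulsive parts, and the line is called a Milnor-like attractor. Convenient coordinates near it are

$$w=\frac{v_1w_1+v_2w_2}{v_1+v_2},\quad v=v_1+v_2,\quad u=w_1-w_2,\quad z=v_1-v_2.\tag{1.2}$$

Wei, Zhang, Cousseau, Ozeki, and Amari (2008), who used $z/v$ in place of $z$, took $(w,v)$ to be fast along the entire line and froze it at $(w^*,v^*)$. Amari, Ozeki, Karakida, Yoshida, and Okada (2018) worked under the same hypothesis.

The closest rigorous result is theorem 2 of Tsutsui (2020), which gives a local center manifold at $\theta_0$ and another at $\theta_1$. Tsutsui remarked that in general the two cannot be connected. He also left aside the reduced equation for a target that one unit can realize.

Related work mainly concerns the shape of the loss. Minima and saddles created by duplication were studied by Fukumizu, Yamaguchi, Mototake, and Tanaka (2019), Şimşek et al. (2021), Petzka and Sminchisescu (2021), and Ding, Li, and Sun (2026). Martinelli, van Meegen, Şimşek, Gerstner, and Brea (2025) reported repulsion between Hessian eigenvalues along the line. To our knowledge, it has not been decided when the fast-slow hypothesis holds away from $\theta_0$ and $\theta_1$.

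This article answers that question. The answer depends on $H$ and on a number $\gamma_d>0$ computed from the Hessian of $L_{(1)}$. For $d$ copies, a uniform reduction over all nonnegative splittings exists exactly when

$$\lambda_{\max}(H)<2\gamma_d .$$

Tsutsui's center manifolds are recovered as a special case in which no inequality is needed. We also exhibit tanh perceptrons with a Milnor-like attractor for which the hypothesis is false.

Section 2 computes the Hessian on the singular region. Section 3 contains the main theorems, the reduced equations, and the extension to other models. Section 4 works out an example, and section 5 concludes. The appendix proves the invariant manifold theorem that we use.

## 2 Singular Region and Its Hessian

Fix a critical point $\theta^*=(w^*,v^*)$ of $L_{(1)}$ with $v^*\ne0$ and positive definite Hessian $M$. This nondegeneracy is also used in Tsutsui's proof. Put

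$$H=\mathbb E_x\!\left[\partial_y\ell(x,f_{(1)}(x;\theta^*))\,v^*\varphi''(w^*\cdot x)\,xx^T\right].$$

We allow $H$ to be indefinite, singular, or zero. For $d\ge2$ and $\lambda\in\mathbb R^d$ with $\sum_i\lambda_i=1$, let

$$\theta_\lambda=(w^*,\dots,w^*,\lambda_1v^*,\dots,\lambda_dv^*).$$

These points form the singular region $\mathcal R$. Those with all $\lambda_i\ge0$ form the simplex $\Delta$, whose barycenter is $\lambda_i=1/d$. For $d=2$ we identify $(\lambda,1-\lambda)$ with the scalar $\lambda$, so $\Delta$ is the segment from $\theta_0$ to $\theta_1$. Let $A_\lambda$ be the Hessian of $L_{(d)}$ at $\theta_\lambda$.

For a tangent vector $\xi=(a_1,\dots,a_d,b_1,\dots,b_d)$ at $\theta_\lambda$, write

$$\bar a=\sum_i\lambda_ia_i,\quad \bar b=\sum_ib_i,\quad \eta=(\bar a,\bar b),\quad c_i=a_i-\bar a,\quad e_i=b_i-\bar b/d .$$

Then $(\eta,c,e)$ are linear coordinates for $\xi$, subject to $\sum\lambda_ic_i=0$ and $\sum e_i=0$. The parameter space is the direct sum of $S_\lambda=\{\eta=0\}$ and the fixed $(N+1)$-dimensional space $F$ of vectors

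$$\iota\eta=(\bar a,\dots,\bar a,\bar b/d,\dots,\bar b/d),$$

which move all copies in the same way. Note that $F$ is orthogonal to $\mathcal R$. Define

$$\Lambda=\begin{pmatrix}dI_N&0\\0&1/d\end{pmatrix},\qquad \gamma_d=\lambda_{\min}(\Lambda^{-1/2}M\Lambda^{-1/2})>0 .$$

Finally, let $\mu^+(\lambda)$ and $\mu^-(\lambda)$ be the $(N+1)$th and $(N+2)$th largest eigenvalues of $A_\lambda$, counted with multiplicity.

The first identity below is the Hessian decomposition of Fukumizu and Amari (2000), written for $d$ copies. Relaxation rates also depend on the Euclidean metric, which is the subject of the second.

**Lemma 1.** *Every $\theta_\lambda$ is a critical point, and*

$$\xi^TA_\lambda\xi=\eta^TM\eta+\sum_i\lambda_i\,c_i^THc_i,\tag{2.1}$$

$$|\xi|^2=\eta^T\Lambda\eta+2\bar a\cdot\sum_ic_i+\sum_i|c_i|^2+|e|^2.\tag{2.2}$$

*Moreover, $\mu^+(\lambda)\ge\gamma_d$ and $\mu^-(\lambda)\ge0$ on all of $\mathcal R$.*

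**Proof.** At $\theta_\lambda$ we have $\partial_{w_i}L_{(d)}=\lambda_i\partial_wL_{(1)}=0$ and $\partial_{v_i}L_{(d)}=\partial_vL_{(1)}=0$. Expand each unit of $f_{(d)}(x;\theta_\lambda+t\xi)$ about $w^*+t\bar a$. Since $\sum\lambda_ic_i=0$, the result differs from $f_{(1)}(x;\theta^*+t\eta)$ by

$$t^2\sum_i\Big[b_i\,\varphi'(w^*\cdot x)\,c_i\cdot x+\tfrac12\lambda_iv^*\varphi''(w^*\cdot x)(c_i\cdot x)^2\Big]+O(t^3).\tag{2.3}$$

The first term does not contribute to the Hessian, because $\mathbb E_x[\partial_y\ell\,\varphi'x]=\partial_wL_{(1)}/v^*=0$. This proves equation 2.1. Equation 2.2 follows by expanding squares.

On $F$ we have $\xi^TA_\lambda\xi\ge\gamma_d|\xi|^2$, so $\mu^+\ge\gamma_d$ by the min-max principle. The directions of $\mathcal R$ lie in $\ker A_\lambda$, so $\mu^-\ge0$. □

## 3 Slow Manifold of the Singular Region

### 3.1 Invariant Manifolds along a Set of Equilibria

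At the stable points of a Milnor-like attractor, all directions transverse to the line contract exponentially. Exponential convergence alone therefore does not distinguish fast variables from slow ones, and we must compare rates. We call a $C^1$ submanifold *locally invariant* if the vector field is tangent to it.

**Definition 1.** *Let $K\subset\mathcal R$ be closed. A slow manifold along $K$ is a locally invariant $C^1$ manifold $\mathcal M$ of codimension $N+1$ that contains a neighborhood of $K$ in $\mathcal R$ and satisfies the following at each $\theta_\lambda\in K$: $\mu^-(\lambda)<\mu^+(\lambda)$, and $T_{\theta_\lambda}\mathcal M$ is the span $E^-_\lambda$ of the eigenvectors of $A_\lambda$ with eigenvalues at most $\mu^-(\lambda)$.*

*It is a slow graph if $E_\lambda^-\cap F=\{0\}$ on $K$. It has threshold $\rho$ if $\mu^-<\rho<\mu^+$ on $K$, and it is uniform if it has a threshold.*

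By the inverse function theorem, a slow graph is parameterized near $K$ by the differences $w_i-w_d$ and $v_i-v_d$. For $d=2$ it has the form $(w,v)=h(u,z)$. A uniform slow graph thus expresses the hypothesis of Wei et al.: the variables $(w,v)$ become functions of $(u,z)$, and every normal relaxation rate exceeds every tangential one.

**Definition 2.** *A manifold $\mathcal M$ has tracking rate $\beta$ along $K$ if each compact $K'\subset K$ has a neighborhood $U$ and a constant $C$ with the following property. For every solution $\theta(t)$ that stays in $U$ for $0\le t<t_1\le\infty$, there is a solution $\tilde\theta(t)$ in $\mathcal M$ such that*

$$|\theta(t)-\tilde\theta(t)|\le Ce^{-\beta t}\operatorname{dist}(\theta(0),\mathcal M),\qquad 0\le t<t_1 .$$

**Proposition 1.** *Let $V$ be a smooth vector field on a Euclidean space that vanishes on an affine subspace $Z$, with $A(s)=-DV(s)$ symmetric for $s\in Z$. Let $K\subset Z$ be closed and $0<\alpha<\beta$. Suppose that for all $s\in K$, a fixed number of eigenvalues of $A(s)$ exceed $\beta$ and the others are less than $\alpha$. Let $E^-(s)$ be the spectral subspace of the latter. Suppose also that either $\dim Z=1$ or some fixed subspace $F\perp Z$ is complementary to $E^-(s)$ for all $s\in K$.*

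*Then for each $\rho\in(\alpha,\beta)$ there is a locally invariant $C^1$ manifold that contains a neighborhood of $K$ in $Z$, is tangent to $E^-(s)$ at each $s\in K$, and has tracking rate $\rho$. If $K$ is compact and $(r+1)\alpha<\beta$, it can be taken of class $C^r$.*

For compact sets, existence theorems of this kind are known (Fenichel, 1979; Chow, Liu, & Yi, 2000; Bonatti & Crovisier, 2016). We give a proof in the appendix because we need unbounded $K$ as well as tracking. Unlike the theorem of Carr (1981) used by Tsutsui, the tracking statement does not require the reduced system to be stable.

### 3.2 Main Results

**Theorem 1.** *Let $d\ge2$.*

*(a) A uniform slow graph along $\Delta$ exists if and only if*

$$\lambda_{\max}(H)<2\gamma_d.\tag{3.1}$$

*The possible thresholds are exactly the $\rho>0$ with $\lambda_{\max}(H)/2<\rho<\gamma_d$.*

*(b) Without any condition on $H$, a uniform slow graph exists along*

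$$K_0=\Big\{\theta_\lambda:\ \sum\lambda_ic_i^THc_i\le0\ \text{ whenever }\sum\lambda_ic_i=0\Big\}.$$

*Along a compact subset of $K_0$, it can be taken $C^r$ for any prescribed finite $r$.*

*In both parts, any prescribed tracking rate below $\gamma_d$ can be achieved.*

The set $K_0$ always contains the vertices of $\Delta$. At a vertex, equation 2.1 gives $E^-_\lambda=\ker A_\lambda$, so the slow graph is a center manifold there. For $d=2$ and $K=\{\theta_0,\theta_1\}$, we obtain the manifolds of Tsutsui's theorem. For a Milnor-like attractor, $K_0$ is the closure of the whole repulsive part. If $H=0$, it is all of $\mathcal R$.

To treat the unbounded region, for $0<\rho<\gamma_d$ let $W_\rho$ be the upper left $N\times N$ block of $(M-\rho\Lambda)^{-1}$. It is positive definite.

**Theorem 2.** *(a) For $d=2$, a slow graph along the entire line $\mathcal R$ with threshold $\rho$ exists if and only if $0<\rho<\gamma_2$ and*

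$$-2\rho I-4\rho^2W_\rho\ \preceq\ H\ \prec\ 2\rho I.\tag{3.2}$$

*In particular, $\|H\|<2\gamma_2$ suffices for a uniform slow graph along $\mathcal R$, and it is also necessary when $H\succeq0$.*

*(b) For $d\ge3$, a uniform slow graph along $\mathcal R$ exists if and only if $H=0$.*

*Again, any prescribed tracking rate below $\gamma_d$ can be achieved.*

For two copies, failure of these inequalities does not generically destroy the invariant manifold.

**Theorem 3.** *Let $d=2$. Outside a Lebesgue null set of pairs of symmetric matrices $(M,H)$, the following hold.*

*(a) There is a slow manifold $\mathcal M$ along the entire line $\mathcal R$. Near $\theta_0$ and $\theta_1$ it is a center manifold. The distance from a solution to $\mathcal M$ decays exponentially as long as the solution stays sufficiently near a given compact part of $\mathcal R$.*

*(b) A locally invariant $C^1$ graph $(w,v)=h(u,z)$ that contains $\Delta$ and is tangent to $\ker A_0$ at $\theta_0$ exists if and only if $\lambda_{\max}(H)<2\gamma_2$.*

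Part b imposes no condition on rates. Inequality 3.1 is therefore generically necessary even for joining the two center manifolds by an invariant graph.

The proofs rest on the quadratic form

$$\Sigma_{\lambda,\rho}(c)=\sum_ic_i^T(\lambda_iH-\rho I)c_i-\rho^2\Big(\sum_ic_i\Big)^TW_\rho\Big(\sum_ic_i\Big),$$

defined on $\{c:\sum\lambda_ic_i=0\}$.

**Lemma 2.** *Let $K\subset\mathcal R$ be closed.*

*(a) If $K$ contains the barycenter, every threshold of a slow graph along $K$ lies in $(0,\gamma_d)$.*

*(b) For $0<\rho<\gamma_d$, a slow graph along $K$ with threshold $\rho$ exists if and only if $\Sigma_{\lambda,\rho}$ is negative definite for every $\theta_\lambda\in K$. It can then be chosen with any prescribed tracking rate below $\gamma_d$, and of class $C^r$ if $K$ is compact and $(r+1)\rho<\gamma_d$.*

**Proof.** (a) A threshold is positive because $\mu^-\ge0$. At the barycenter $\sum c_i=0$, so $F$ and $S_\lambda$ are orthogonal for both forms 2.1 and 2.2. Hence $F$ is $A_\lambda$-invariant and contains an eigenvector with eigenvalue $\gamma_d$. If $\rho\ge\gamma_d$, this eigenvector lies in $E_\lambda^-\cap F$, which is impossible.

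(b) Put $\eta_c=\rho(M-\rho\Lambda)^{-1}(\sum c_i,0)$. Completing the square in equations 2.1 and 2.2 gives

$$\xi^T(A_\lambda-\rho I)\xi=(\eta-\eta_c)^T(M-\rho\Lambda)(\eta-\eta_c)+\Sigma_{\lambda,\rho}(c)-\rho|e|^2 .$$

The first term is positive definite in $N+1$ variables. By Sylvester's law of inertia, $\mu^-<\rho<\mu^+$ holds exactly when $\Sigma_{\lambda,\rho}$ is negative definite. This proves necessity.

Conversely, in that case $A_\lambda-\rho I$ is positive definite on $F$ and negative definite on $E^-_\lambda$, so these spaces are complementary. Since $\mu^+\ge\gamma_d$, proposition 1 applies to $V=-\nabla L_{(d)}$ with $\alpha=\rho$ and any $\beta\in(\rho,\gamma_d)$. □

**Proof of Theorem 1.** Suppose that a slow graph along $\Delta$ has threshold $\rho$. By lemma 2, $0<\rho<\gamma_d$. Take $\lambda=(\frac12,\frac12,0,\dots,0)$ and $c=(y,-y,0,\dots,0)$ with $y\neq0$. Then

$$0>\Sigma_{\lambda,\rho}(c)=y^THy-2\rho|y|^2,$$

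so $\lambda_{\max}(H)<2\rho$.

For the converse, let $\lambda$ be a probability vector and let $t_i$ be real numbers with $\sum\lambda_it_i=0$. A variance is at most a quarter of the squared range (Popoviciu's inequality), so

$$\sum_i\lambda_it_i^2\le\tfrac14(\max_i t_i-\min_i t_i)^2\le\tfrac12\sum_it_i^2.\tag{3.3}$$

Applying this to each coordinate of the $c_i$ yields

$$\Sigma_{\lambda,\rho}(c)\le\Big(\tfrac12\max\{\lambda_{\max}(H),0\}-\rho\Big)\sum_i|c_i|^2$$

throughout $\Delta$. Part a now follows from lemma 2.

On the closed set $K_0$, the form $\Sigma_{\lambda,\rho}$ is negative definite for every $\rho\in(0,\gamma_d)$. Taking $\rho$ small proves part b. □

For $d=2$ we use the abbreviations

$$\zeta=2\lambda-1,\qquad\kappa=\lambda(1-\lambda)=\frac{1-\zeta^2}4,\qquad\sigma=\lambda^2+(1-\lambda)^2=\frac{1+\zeta^2}2 .$$

With $u=a_1-a_2$ we have $c_1=(1-\lambda)u$ and $c_2=-\lambda u$. Consequently,

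$$\sum\lambda_ic_i^THc_i=\kappa\,u^THu,\qquad\sum c_i=-\zeta u,\qquad\sum|c_i|^2=\sigma|u|^2.\tag{3.4}$$

The min-max principle on $S_\lambda$ then gives

$$\mu^-(\lambda)\le|\kappa|\,\|H\|/\sigma\le\|H\|/2.\tag{3.5}$$

**Proof of Theorem 2.** By lemma 2, we need only decide when $\Sigma_{\lambda,\rho}$ is negative definite on all of $\mathcal R$, for $0<\rho<\gamma_d$. For $d=2$, equation 3.4 gives

$$4\Sigma_{\lambda,\rho}=u^T\big[(H-2\rho I)-\zeta^2(H+2\rho I+4\rho^2W_\rho)\big]u .$$

The matrix in brackets is negative definite for all $\zeta^2\in[0,\infty)$ exactly when condition 3.2 holds.

For $d\ge3$, take $\lambda=(t,t,1-2t,0,\dots,0)$ and $c=(y,-y,0,\dots,0)$. Then $\Sigma_{\lambda,\rho}(c)=2(t\,y^THy-\rho|y|^2)$. This is negative for all real $t$ and all $y\ne0$ only if $H=0$. If $H=0$, theorem 1b applies. □

**Proof of Theorem 3.** We first show that generically

$$g:=\inf_{\lambda\in\mathbb R}\big(\mu^+(\lambda)-\mu^-(\lambda)\big)>0.\tag{3.6}$$

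The idea is the noncrossing rule of von Neumann and Wigner (1929), which Martinelli et al. (2025) invoked in this setting. It has to be verified within our family of matrices, and also at infinity.

Eigenvectors of $A_\lambda$ with positive eigenvalues are orthogonal to $\mathcal R$, so they satisfy $e=0$. For $\zeta\ne0$, put $t=\zeta^{-2}$ and $J=(I_N\ \,0)^T$. In the coordinates $(\eta,\zeta u)$ on $\{e=0\}$, the form $A_\lambda-\rho I$ has matrix

$$\mathcal T(t,\rho)=\begin{pmatrix}M&0\\0&\frac{t-1}4H\end{pmatrix}-\rho\,\mathcal G(t),\qquad \mathcal G(t)=\begin{pmatrix}\Lambda&-J\\-J^T&\frac{t+1}2I\end{pmatrix}.$$

Regard $\mathcal T$ as a function of $(M,H,t,\rho)$, for all real $t$ and all $\rho>0$. A kernel vector $(0,y)$ satisfies $\rho Jy=0$, so $y=0$. Thus $\ker\mathcal T$ projects injectively to the $\eta$ variables, and variations of $M$ induce every quadratic form on $\ker\mathcal T$. This says that $\mathcal T$ is transverse to the manifold of symmetric matrices of corank $j$, whose codimension is $j(j+1)/2$.

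For $j\ge2$ the preimage has codimension at least 3. Forgetting the two variables $(t,\rho)$ maps it to a null set of pairs $(M,H)$, which we exclude. We also exclude the pairs for which $\Lambda^{-1/2}M\Lambda^{-1/2}\oplus H/2$ has a multiple eigenvalue. They form the zero set of a nonzero polynomial. For the remaining pairs, $\mathcal T$ always has corank at most 1, and the positive eigenvalues of $A_{1/2}$ are simple.

Suppose that $\mu^+-\mu^-\to0$ along a sequence of values of $\lambda$. By lemma 1 and inequality 3.5, we may assume that $\mu^\pm\to\rho\in(0,\infty)$. The sequence cannot accumulate at $\zeta=0$, so we may also assume that $t\to t_\infty\in[0,\infty)$. Choose $\mathcal G(t)$-orthogonal eigenvectors for $\mu^-$ and $\mu^+$. If $y$ is in their span and $y^+$ is its component along the second, then

$$|\mathcal T(t,\mu^-)y|=(\mu^+-\mu^-)\,|\mathcal G(t)y^+|\le(\mu^+-\mu^-)\,\|\mathcal G(t)\|\,|y| .$$

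Hence $\mathcal T(t_\infty,\rho)$ has corank at least 2. This contradiction proves inequality 3.6.

(a) Choose a smooth function $\varrho(\lambda)$ between $\mu^-+g/3$ and $\mu^-+2g/3$, and extend it to the parameter space as a function of $z$ alone. It is bounded above and below by positive constants. The eigenvalues of $A_\lambda/\varrho(\lambda)$ therefore avoid a fixed interval around 1, and exactly $N+1$ of them lie above it. Apply proposition 1 to $V=-\nabla L_{(2)}/\varrho$. This field has the same orbits as equation 1.1, with comparable time parameters, so invariance and exponential attraction carry over. At $\theta_0$ and $\theta_1$, the tangent space is the kernel of the Hessian.

(b) Sufficiency is theorem 1a. Conversely, let $T_\lambda$, $0\le\lambda\le1$, be the tangent spaces of such a graph. Since $\theta_\lambda$ is an equilibrium, $T_\lambda$ is $A_\lambda$-invariant. Its orthogonal projection thus commutes with the projection onto $E^-_\lambda$, and the trace of their product is $\dim(T_\lambda\cap E_\lambda^-)$. By inequality 3.6 this integer is continuous in $\lambda$, and at $\lambda=0$ it equals $N+1$.

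Hence $T_{1/2}=E^-_{1/2}$, and we have a uniform slow graph along the single point $\theta_{1/2}$. Lemma 2 gives $H\prec2\rho I$ for some $\rho<\gamma_2$. □

### 3.3 Reduced Dynamical System

Let $d=2$ and use the coordinates 1.2. To a point $(u,z)$ of a slow graph we associate the point $\theta_\lambda$ with the same $z$, so that $\zeta=z/v^*$. The estimates below hold as $u\to0$, uniformly on compact segments along which the slow graph is defined.

**Theorem 4.** *(a) On a slow graph,*

$$\dot u=-\frac\kappa\sigma Hu+\frac\zeta\sigma\,r+o(|u|),\qquad v^*\dot z=\frac{\zeta}{2\sigma}\,u^THu+\frac{u\cdot r}\sigma+o(|u|^2).\tag{3.7}$$

*Here $r$ is linear in $u$ and satisfies $|r|\le3\kappa^2\|H\|^2|\xi|/\gamma_2$, where $\xi\in E_\lambda^-$ is the vector with $(u,z)$-components $(u,0)$. If $4|\kappa|\|H\|\le\gamma_2$, then $|\xi|\le2\sqrt\sigma\,|u|$.*

*(b) Let $\ell=\frac12(y-T(x))^2$ with $T=f_{(1)}(\cdot\,;\theta^*)$, so that $H=0$, and let $\theta\mapsto f_{(2)}(\cdot\,;\theta)$ be smooth into $L^2$. Let $\Pi$ be the orthogonal projection onto the complement of the span $\mathcal V$ of $\varphi(w^*\cdot x)$ and the functions $x_j\varphi'(w^*\cdot x)$. Put*

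$$q(u)=\frac{(v^*)^2}8\,\big\|\Pi\big[\varphi''(w^*\cdot x)(u\cdot x)^2\big]\big\|_{L^2}^2 .$$

*On a $C^6$ slow graph, which exists along every compact segment by theorem 1b,*

$$\dot u=-\frac{\kappa^2}\sigma\nabla q(u)+O(|u|^4),\qquad v^*\dot z=\frac{2\kappa\zeta}\sigma\,q(u)+O(|u|^5).\tag{3.8}$$

**Proof.** (a) A point of the graph is $\theta=\theta_\lambda+\xi+o(|u|)$. Put $G_\theta(\omega)=\mathbb E_x[\partial_y\ell(x,f_{(2)}(x;\theta))\varphi(\omega\cdot x)]$. Then $\dot v_i=-G_\theta(w_i)$ and $\dot w_i=-v_i\nabla G_\theta(w_i)$. Let $p$ consist of the first $N$ entries of $M\eta$. For $a=O(|u|)$, linearization gives

$$v^*\nabla G_\theta(w^*+a)=p+H(a-\bar a)+o(|u|).$$

Thus $\dot w_i=-\lambda_i(p+Hc_i)+o(|u|)$. Evaluating $G_\theta(w_1)-G_\theta(w_2)$ by the midpoint rule, we obtain

$$\dot u=-\zeta p-2\kappa Hu+o(|u|),\qquad v^*\dot z=-u\cdot\big(p-\tfrac12\zeta Hu\big)+o(|u|^2).\tag{3.9}$$

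Let $r$ be the $\bar a$-component of $-A_\lambda\xi$, that is,

$$r=-\sum\lambda_i^2(p+Hc_i)=-\sigma p-\kappa\zeta Hu .$$

Eliminating $p$ and using $2\sigma-\zeta^2=2\kappa+\sigma=1$ gives equation 3.7.

It remains to prove the bounds. For any vector $\xi'$ with component $\eta'$, equation 2.1 gives

$$\gamma_2|\iota\eta'|^2\le\eta'^TM\eta'=(\iota\eta')^TA_\lambda\xi',$$

and so $|\iota\eta'|\le|A_\lambda\xi'|/\gamma_2$. Equations 2.1 and 3.4 also give $A_\lambda\succeq-2|\kappa|\|H\|I$. Together with inequality 3.5, this bounds the norm of $A_\lambda$ on $E_\lambda^-$ by $2|\kappa|\|H\|$. Taking $\xi'=-A_\lambda\xi$ yields $\sqrt2|r|\le4\kappa^2\|H\|^2|\xi|/\gamma_2$. Taking $\xi'=\xi$ and using $|\xi|\le|\iota\eta|+\sqrt\sigma|u|$ proves the last assertion.

(b) Write $f=f_{(2)}$. The tangent space of the graph at $\theta_\lambda$ is now $S_\lambda=\ker Df(\theta_\lambda)$, so $(w,v)=(w^*,v^*)+O(|u|^2)$. Hence

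$$f-T=y+\tfrac12v^*\kappa\,\varphi''(w^*\cdot x)(u\cdot x)^2+O(|u|^3)$$

for some $y\in\mathcal V$ of size $O(|u|^2)$. It follows that

$$\nabla L_{(2)}=Df(\theta_\lambda)^*(f-T)+O(|u|^3).$$

The first term on the right is orthogonal to $S_\lambda$. The left side has size $O(|u|^2)$ and lies in the tangent space of the graph, which is $O(|u|)$-close to $S_\lambda$. So that first term is $O(|u|^3)$. As $Df(\theta_\lambda)$ has range $\mathcal V$, the $\mathcal V$-component of $f-T$ is $O(|u|^3)$.

The loss on the graph is therefore $\mathcal E=\kappa^2q(u)+O(|u|^5)$. Since $\mathcal E$ is $C^6$,

$$\partial_u\mathcal E=\kappa^2\nabla q+O(|u|^4),\qquad\partial_z\mathcal E=-\kappa\zeta q/v^*+O(|u|^5).$$

The flow on an invariant manifold is the gradient flow of $\mathcal E$ for the induced metric. From $w_1=w+\frac{v-z}{2v}u$, $w_2=w-\frac{v+z}{2v}u$, and $v_{1,2}=\frac{v\pm z}2$, the blocks of this metric are

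$$g_{uu}=\sigma I+O(|u|),\qquad g_{uz}=\frac{\zeta u}{2v^*}+O(|u|^2),\qquad g_{zz}=\frac12+O(|u|^2).$$

Solving for $(\dot u,\dot z)$ and using $u\cdot\nabla q=4q$ gives equation 3.8. □

Drop the remainders in equation 3.8, or the remainders and $r$ in equation 3.7. Differentiation shows that for $z\ne0$ both truncated systems have the same first integral,

$$|u|^2-\tfrac12z^2+(v^*)^2\log|z| .$$

Up to a constant, its quadratic approximation at $z=\pm v^*$ is Tsutsui's local integral $|u|^2-(z\mp v^*)^2$.

Freezing $(w,v)$ amounts to setting $p=0$ in equation 3.9. This gives $\dot u=-2\kappa Hu$, which is $1+\zeta^2$ times the leading term of equation 3.7. Freezing therefore gives the wrong rate for $\zeta\ne0,\pm1$ even when $H$ is arbitrarily small and the time scales are well separated.

### 3.4 More General Models

Consider a model with smooth averaged loss of the form

$$f(x;\theta)=\Phi\Big(x,\tau,\sum_{j=1}^k\sum_{i=1}^{d_j}v_{ji}\,\phi(x;w_{ji},\tau)\Big),\qquad v_{ji}\in\mathbb R^m,\quad d_j\ge2.$$

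It describes the duplication of $k$ units in any one hidden layer of a deep network, with $\tau$ collecting all other weights. Fix a critical point of the network without duplicates, with all $v_j^*\ne0$ and with Hessian $M\succ0$. Let $\delta(x)\in\mathbb R^m$ be the gradient of $\ell(x,\Phi)$ in the last argument of $\Phi$ at this point. Put

$$H_j=\mathbb E_x[(\delta\cdot v_j^*)\nabla_w^2\phi(x;w_j^*,\tau^*)],\qquad D_j=\mathbb E_x[\delta\,\nabla_w\phi(x;w_j^*,\tau^*)^T],$$

$$\nu_j(X)=\lambda_{\max}\begin{pmatrix}X/2&D_j^T\\D_j&0\end{pmatrix}.$$

Let $\Lambda$ be $d_jI$ on $w_j$, $I/d_j$ on $v_j$, and $I$ on $\tau$, and put $\gamma=\lambda_{\min}(\Lambda^{-1/2}M\Lambda^{-1/2})$. The splittings $v_{ji}=\lambda_{ji}v_j^*$ with nonnegative shares form a product of simplices $\Delta$. Let $F$ consist of the vectors that move all copies of each unit equally and move $\tau$ freely. Definition 1 applies with $\dim F$ in place of $N+1$.

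**Theorem 5.** *Let $H_j^+$ be the positive part of $H_j$. If $\max_j\nu_j(H_j^+)<\gamma$, there is a uniform slow graph along $\Delta$ with any prescribed tracking rate below $\gamma$. Conversely, a uniform slow graph along $\Delta$ can exist only if $\max_j\nu_j(H_j)<\gamma$. The two conditions coincide if, for each $j$, either $H_j\succeq0$ or $D_j=0$. In particular, they coincide when $m=1$.*

**Proof.** Define the coordinates of section 2 in each group of copies, and include the variation of $\tau$ in $\eta$. Criticality follows as in lemma 1, and the expansion 2.3 now gives

$$\xi^TA_\lambda\xi=\eta^TM\eta+\sum_{j,i}\big(\lambda_{ji}c_{ji}^TH_jc_{ji}+2b_{ji}^TD_jc_{ji}\big).$$

On $F$ this is at least $\gamma|\xi|^2$. On the complement $\{\eta=0\}$ it is at most $\max_j\nu_j(H_j^+)|\xi|^2$, by inequality 3.3 applied to the coordinates of $(H_j^+)^{1/2}c_{ji}$. The min-max principle gives the spectral gap, and $F\cap E_\lambda^-=\{0\}$ follows. Proposition 1 then proves sufficiency.

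Conversely, let $\rho$ be a threshold. The proof of lemma 2a gives $\rho<\gamma$. At a point with $\lambda_j=(\frac12,\frac12,0,\dots,0)$, let $\xi\neq0$ move the first two copies of unit $j$ by $(c,e)$ and $-(c,e)$, and nothing else. Then $\xi$ is both orthogonal and $A_\lambda$-orthogonal to $F$. If $\xi^T(A_\lambda-\rho I)\xi\ge0$, the form $A_\lambda-\rho I$ would be nonnegative on $F\oplus\mathbb R\xi$, contradicting $\mu^-<\rho$. Hence

$$c^TH_jc+4e^TD_jc<2\rho(|c|^2+|e|^2),$$

which means $\nu_j(H_j)<\rho$. Finally, criticality gives $(v_j^*)^TD_j=0$, so $D_j=0$ when $m=1$. □

## 4 An Explicit Example

Both sides of inequality 3.1 occur in the smallest model. Let $N=1$ with no bias, $\varphi=\tanh$, $x$ standard gaussian, and $\ell=\frac12(y-T(x))^2$. Fix $w^*,v^*>0$. The functions $\varphi(w^*x)$, $x\varphi'(w^*x)$, and $x^2\varphi''(w^*x)$ are linearly independent, as their behavior at infinity shows. Let $\psi$ be the component of the third orthogonal to the first two, and take

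$$T(x)=v^*\varphi(w^*x)-s\,\psi(x),\qquad s>0 .$$

Then $\theta^*$ is a critical point, and $H=sv^*\|\psi\|^2$ takes every positive value. With $\varphi,\varphi'$ evaluated at $w^*x$,

$$M=\begin{pmatrix}Q+H&P\\P&R\end{pmatrix}\succ0,\qquad Q=(v^*)^2\,\mathbb E[x^2\varphi'^2],\quad P=v^*\mathbb E[x\varphi\varphi']>0,\quad R=\mathbb E[\varphi^2].$$

For $d=2$, the line $\mathcal R$ is a Milnor-like attractor for every $s>0$. Inequality 3.1 says that $M-\frac H2\Lambda\succ0$, which reduces to

$$H<H_c:=4\,(R-P^2/Q).$$

The number $H_c$ is positive and independent of $s$. For $H<H_c$, theorem 2 provides a uniform slow graph along the entire line.

For every $H>H_c$, no locally invariant $C^1$ graph over $(u,z)$ containing $\Delta$ extends a center manifold at $\theta_0$. The proof of theorem 3b applies once we check that $\mu^-<\mu^+$ on $[0,1]$. For $\zeta\ne0$, the matrix $\mathcal T$ in the variable order $(\bar b,\bar a,\zeta u)$ is tridiagonal with nonzero off-diagonal entries $P$ and $\rho$, so its corank is at most 1. For $\zeta=0$, the smallest positive eigenvalue is $\gamma_2<H/2$, and it is simple because $P\ne0$. At this midpoint, the slowest decaying mode moves $(w,v)$ and leaves $(u,z)$ fixed.

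## 5 Conclusion

The center manifolds at the two boundary points of a Milnor-like attractor are generically parts of a single attracting manifold along the whole critical line. Whether the aggregate weights serve as its fast variables between those points is decided by $\lambda_{\max}(H)<2\gamma_2$. With $\gamma_d$ in place of $\gamma_2$, the same inequality characterizes uniform reduction over the simplex for any number of copies. Since $\gamma_d\le\|M\|/d$, this reduction holds for every $d$ if $H\preceq0$, and otherwise fails for all large $d$.

Some limits of the results should be noted. The neighborhood in which the manifold is constructed may shrink as $|\lambda|\to\infty$. Genericity in theorem 3 is measured in the pair $(M,H)$. In theorem 5, the necessary and the sufficient condition can differ when $D_j\ne0$ and $H_j$ has a negative eigenvalue. Stochastic gradient descent is not treated here.

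## Appendix: Proof of Proposition 1

We combine a cutoff of variable width with the classical graph transform and a cone condition of the kind used by Mallet-Paret and Sell (1988).

**Step 1: Coordinates.** The hypotheses persist on an open neighborhood $O$ of $K$ in $Z$. Let $E^+(s)=E^-(s)^\perp$. The directions of $Z$ lie in $\ker A(s)\subset E^-(s)$. The bundles $E^-\cap Z^\perp$ and $E^+$ have smooth orthonormal frames over $O$. If $\dim Z=1$, this holds because $O$ is a union of intervals. Otherwise, project bases of $F^\perp\cap Z^\perp$ and of $F$ onto $E^-$ and $E^+$, respectively, and orthonormalize.

The frames give coordinates $(s,n)$, with $n=(n_-,q)$, on $O+Z^\perp$. Write $p=(s,n_-)$. The derivative of the chart is orthogonal at $n=0$, so in the variables $(p,q)$,

$$DV(s,0)=-\operatorname{diag}(B(s),C(s)),$$

with symmetric $B\prec\alpha I$ and $C\succ\beta I$.

**Step 2: Cutoff.** Choose $\varepsilon>0$ with $\alpha':=\alpha+8\varepsilon<\rho<\beta':=\beta-8\varepsilon$. Let $\chi_1:Z\to[0,1]$ be smooth, supported in $O$, and equal to 1 near $K$. Put $V_0(p,q)=(0,-\beta q)$. There is a continuous function $m\ge1$ on $Z$ such that

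$$|V-V_0|+\|DV(s,n)-DV(s,0)\|\le m(s)|n|\qquad(s\in\operatorname{supp}\chi_1,\ |n|\le1).$$

Let $\chi_0$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$, with $0\le\chi_0'\le2$. For a smooth function $\delta:Z\to(0,1/e)$, set

$$\chi(s,n)=\chi_1(s)\,\chi_0\big(\log|n|/\log\delta(s)\big).$$

This equals $\chi_1$ for $|n|\le\delta^2$ and vanishes for $|n|\ge\delta$. Differentiation gives

$$|n|(\chi+|\nabla\chi|)\le\delta(1+|\nabla\chi_1|)+2/|\log\delta|+4|\nabla\delta| .$$

We choose $\delta$ so that the right side is at most $\varepsilon/m(s)$. A locally finite partition of unity with compact supports, summed with sufficiently small positive coefficients, provides such a function.

The field $\tilde V=V_0+\chi(V-V_0)$ is then defined on the whole space and satisfies

$$|\tilde V-V_0|\le\varepsilon,\qquad\|D\tilde V+\operatorname{diag}(\tilde B,\tilde C)\|\le\varepsilon,\tag{A.1}$$

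where $\tilde B=\chi B\preceq\alpha I$ and $\tilde C=\chi C+(1-\chi)\beta I\succeq\beta I$. Its flow is complete, and the slab $|q|\le\varepsilon/\beta$ is forward invariant.

**Step 3: Cones.** Consider the difference of two solutions of $\tilde V$, or a solution of its variational equation. Let $a(t)$ and $b(t)$ be the norms of its $p$- and $q$-components. By A.1, averaged over a segment in the case of a difference,

$$\tfrac12(a^2)'\ge-\alpha a^2-\varepsilon a(a+b),\qquad\tfrac12(b^2)'\le-\beta b^2+\varepsilon b(a+b).$$

For $c\in\{\frac12,1\}$ it follows that

$$\tfrac12(b^2-c^2a^2)'\le-\beta'b^2+\alpha'c^2a^2\le-\rho(b^2-c^2a^2).$$

This has two consequences.

(i) If $b\le ca$ at some time, the same holds at all later times, and there $a'\ge-\alpha'a$.

(ii) If $b\ge ca$ at some time, the same holds at all earlier times, and there $b'\le-\beta'b$.

**Step 4: The invariant graph.** Flow the subspace $\{q=0\}$ for a time $t\ge0$ and project to $p$. By (i), this map and its derivative shrink no distance by more than the factor $e^{-\alpha't}$. It is a proper injective local diffeomorphism, and so a diffeomorphism. The image of $\{q=0\}$ is thus the graph of a smooth function $h_t$, with $\|Dh_t\|\le\frac12$ and $|h_t|\le\varepsilon/\beta$.

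For $t'>t$, apply (ii) to the backward orbits of $(p,h_t(p))$ and $(p,h_{t'}(p))$. This gives $|h_t-h_{t'}|\le(2\varepsilon/\beta)e^{-\beta't}$. Hence $h_t$ converges uniformly to a $\frac12$-Lipschitz function $h$. Its graph $\Gamma$ is invariant in both time directions and contains the equilibria $n=0$.

For $X\in\Gamma$, let $E(X)$ be the linear space of vectors whose variational solution is $O(e^{\alpha'|t|})$ as $t\to-\infty$. By (ii), its projection to $p$ is injective. Suppose that $X_j,X_j'\to X$ in $\Gamma$ and $t_j>0$. Differences of orbits in $\Gamma$ satisfy $b\le a/2$ at all times, so by (i) every limit of $(X_j-X_j')/t_j$ belongs to $E(X)$.

Such limits exist with any prescribed $p$-component. Thus $E(X)$ is the graph of a linear map, and $h$ is strictly differentiable with that derivative. A map that is strictly differentiable everywhere is $C^1$. At $s\in K$, the space $E(X)$ is $\{q=0\}$, which is $E^-(s)$.

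**Step 5: Tracking.** Let $X(t)=(p(t),q(t))$ be a solution of $\tilde V$. For $\tau>0$, let $X_\tau$ be the solution in $\Gamma$ with the same $p$-component at time $\tau$. By (ii) with $c=1$, their difference satisfies $a\le b\le e^{-\beta't}b(0)$ on $[0,\tau]$. Also,

$$b(0)\le|q(0)-h(p(0))|+\tfrac12a(0),$$

so $b(0)\le2|q(0)-h(p(0))|\le3\operatorname{dist}(X(0),\Gamma)$. A limit point of $X_\tau(0)$ as $\tau\to\infty$ gives a solution $\tilde X$ in $\Gamma$ with

$$|X(t)-\tilde X(t)|\le5e^{-\rho t}\operatorname{dist}(X(0),\Gamma),\qquad t\ge0 .$$

Let $\mathcal M$ be the part of $\Gamma$ in the interior of $\{\chi=1\}$, where $\tilde V=V$. Given a compact $K'\subset K$, choose $r_0$ so that the closed $7r_0$-neighborhood of $K'$ lies in this interior. While $X$ stays within $r_0$ of $K'$, the solution $\tilde X$ stays within $6r_0$, so both solve the original equation. The chart is bi-Lipschitz on compact sets, and the tracking property follows.

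**Step 6: Smoothness.** Suppose that $K$ is compact and $(r+1)\alpha<\beta$. Take $\chi_1$ with compact support, and take $\varepsilon$ so small that $(r+1)\alpha'<\beta'$. All derivatives of $\tilde V=(f,g)$ of positive order are then bounded. The functions $h_t$ satisfy

$$\partial_th_t+Dh_t\,f(p,h_t)=g(p,h_t).$$

Differentiate $j\ge2$ times in $p$. Along a solution starting in $\{q=0\}$, the tensor $P_j=D^jh_t(p(t))$ satisfies $P_j(0)=0$ and

$$\dot P_j=(g_q-Dh_tf_q)P_j-\sum_{i=1}^jP_j\big(\cdot,\dots,(f_p+f_qDh_t)\,\cdot,\dots,\cdot\big)+Q_j .$$

In the $i$th summand the matrix acts on the $i$th argument. The term $Q_j$ is a polynomial in $P_1,\dots,P_{j-1}$ with bounded coefficients. By A.1, the Hilbert-Schmidt norm obeys

$$|P_j|'\le-(\beta'-j\alpha')|P_j|+|Q_j| .$$

By induction, $D^jh_t$ is bounded uniformly in $t$ and $p$ for $j\le r+1$. The Arzelà-Ascoli theorem now shows that $h$ is $C^r$. □
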